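# Sequential Item Calibration Via Tests of Bounded Expected Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential calibration of a three-parameter logistic item when latent trait levels are measured with error. The asymptotic theory of Chang (2012) requires these errors to vanish quickly, so the operational test must grow without limit. We remove this requirement. An adaptive test of random length, whose mean does not grow with the number of examinees, yields an exactly unbiased log-likelihood. The resulting estimates are strongly consistent and asymptotically normal, and the sequential confidence ellipsoid has the prescribed size and asymptotic coverage. Neither the distribution of the latent trait levels nor that of the errors has to be known. We also find the loss of efficiency to first order in the reciprocal of the test information, and show that it cannot be reduced even when the trait distribution is known.

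**Introduction**

An adaptive testing program usually calibrates a new item by seeding it into live tests. The latent trait levels of the examinees then act as design points, but they are known only through the operational items. Jones and Jin (1994) and Chang and Lu (2010) treated this as a sequential design problem with measurement errors under a two-parameter logistic model. Chang (2012) extended the approach to the three-parameter logistic (3PL) model. His theorems give strong consistency, asymptotic normality and a fixed-size confidence ellipsoid.

These theorems rest on his Condition (D). Even for consistency, it requires $\sum_i E|\xi_i|/\sqrt i<\infty$, where $\xi_i$ is the error for the $i$-th examinee. A test of $K$ items has an error of order $K^{-1/2}$, so the total number of operational responses from $n$ examinees must grow faster than $n^2$.

Later work reduces the effect of these errors. Chen and Wang (2016), He, Chen, Li and Zhang (2017) and Jewsbury and Nydick (2026) proposed approximate corrections for online calibration. For the parallel problem in panel data, Bonhomme, Jochmans and Weidner (2024) remove the bias to any fixed order. Beyhum, Dhaene, Pakel and Weidner (2026), working mainly on average effects and without adaptive choice of covariates, make it exponentially small in $K$. Both theories still need $K\to\infty$.

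Methods that are exact for a fixed amount of measurement use additional structure. Marginal likelihood uses a model for the trait distribution (Ban, Hanson, Wang, Yi and Harris, 2001). Functional methods use a specified error distribution (Stefanski and Carroll, 1987; Tsiatis and Ma, 2004), or additive errors independent of the covariate (Huang and Wang, 2001).

We show that Condition (D) can be dropped, without such structure, if the test length is randomized. A confidence ellipsoid of diameter $2d$ then costs $O(d^{-2})$ operational responses on average, whereas under (D) the cost grows faster than $d^{-4}$.

Our estimate maximizes a corrected log-likelihood in the sense of Stefanski (1989) and Nakamura (1990). It uses the random truncation device of McLeish (2011) and Rhee and Glynn (2015). The closest constructions are the unbiased Taylor series estimates of Blanchet, Chen and Glynn (2015) and Chopin, Crucinio and Singh (2024); see also Nacu and Peres (2005). Those constructions use independent, identically distributed observations. In an adaptive test every item has its own characteristic curve and is chosen from earlier responses. We therefore replace the Taylor series by a recursion of divided differences, which works under any item selection rule.

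The next section describes the procedure. We then state its asymptotic properties, give three examples, and close with a discussion. All theorems are proved in the appendix.

## Sequential Design and Estimation

**The Model and the Measurement Errors**

The new item has characteristic curve

$$P_\gamma(\theta)=c+(1-c)\{1+\exp[-a(\theta-b)]\}^{-1},\qquad \gamma=(a,b,c)'.\tag{1}$$

The latent trait levels lie in a compact interval $\Theta$. The true parameter $\gamma_0$ lies in a nondegenerate box $\Gamma=[a_1,a_2]\times[b_1,b_2]\times[0,c_2]$, with $a_1>0$ and $c_2<1$. A prime denotes transposition, a dot denotes differentiation in $\theta$, and $\nabla$ denotes differentiation in $\gamma$. Write

$$\ell(y,\theta,\gamma)=y\log P_\gamma(\theta)+(1-y)\log\{1-P_\gamma(\theta)\}.$$

Let $\mathcal F_{i-1}$ be the $\sigma$-field generated by the records of the first $i-1$ examinees, everything used to select the $i$-th examinee, and the unobserved levels $\theta_1,\dots,\theta_i$. The response $Y_i$ to the new item satisfies $P(Y_i=1\mid\mathcal F_{i-1})=P_{\gamma_0}(\theta_i)$. Selection may depend in any way on earlier data and on an error-prone estimate $\tilde\theta_i\in\Theta$ from the first part of the test.

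The examinee then continues the operational test, with scores $X_{i1},X_{i2},\dots$. We regard the item selection rule as defined for every length, although only finitely many items are administered. Let $\mathcal F_{i,j}$ be generated by $\mathcal F_{i-1}$, $Y_i$, the first $j$ scores and the choice of the first $j+1$ items. In place of (D), we assume the following throughout.

(M) There are constants $A\ge2$, $\rho>0$ and $q>4$ such that

$$X_{ij}=p_{ij}(\theta_i)+\xi_{ij},\qquad E[\xi_{ij}\mid\mathcal F_{i,j-1}]=0,\qquad E[|\xi_{ij}|^q\mid\mathcal F_{i,j-1}]\le A.$$

The curve $p_{ij}$ is known and $\mathcal F_{i,j-1}$-measurable. On $\Theta$ it is real and $\dot p_{ij}\ge1/A$. It is holomorphic and bounded by $A$ on $\{z\in\mathbb C:\operatorname{dist}(z,\Theta)<\rho\}$.

We speak of the *dichotomous case* if, in addition, all scores are 0 or 1 and $1/A\le p_{ij}\le1-1/A$ on $\Theta$. By compactness, this covers every adaptive test built from 3PL items with parameters in a box such as $\Gamma$. The choice $p_{ij}(\theta)=\theta$ gives repeated measurements with additive errors, whose distribution may be unknown and may depend on $\theta_i$ and the past. Condition (M) involves no decay in $i$.

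**Calibration Procedure With a Random Test Length**

Choose nonrandom numbers $H_i\ge H_0$, where $H_0$ is the constant in Lemma 1. The number $H_i$ is the target test information for examinee $i$. The main case is a constant $H_i=H$. We omit the index $i$ in Steps (2)–(4).

**Step (1) Selection:** Select an examinee and administer the new item.

**Step (2) Number of rounds:** Draw $R$ with $P(R=k)=2^{-k}$, $k\ge1$, independently of the past and of the potential sequence of items and scores. Put $m=\lceil H^{3/4}\rceil$, $h_0=H$, and $h_k=m$ for $k\ge1$.

**Step (3) Measurement:** For $k=0,\dots,R$, do the following.

(a) Administer $m$ further operational items. Let $t_k$ minimize $|\sum_j\{X_j-p_j(t)\}|$ over $t\in\Theta$, where the sum is over these $m$ items.

(b) If $k<R$, administer further items until their weights $\nu_j$ add up to at least $h_k$. In the dichotomous case, $\nu_j=\dot p_j(t_k)^2/[p_j(t_k)\{1-p_j(t_k)\}]$ is the item information at $t_k$. Otherwise $\nu_j=1$. Put $\omega_j=\nu_j/h_k$, and reduce the last of these so that $\sum_j\omega_j=1$.

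**Step (4) Correction:** For an analytic function $f$, put $f_0=f$ and

$$f_{k+1}(z)=\sum_j\omega_j\{X_j-p_j(t_k)\}\frac{f_k(z)-f_k(t_k)}{p_j(z)-p_j(t_k)}.\tag{2}$$

The sum is over part (b) of round $k$, and the quotient is defined by continuity at $z=t_k$. Estimate $f(\theta)$ by

$$\Lambda f=f_0(t_0)+\sum_{k=1}^R2^{k-1}f_k(t_k).\tag{3}$$

**Step (5) Estimation and stopping:** Let $\hat\gamma_n$ be a measurable maximizer over $\Gamma$ of

$$\hat L_n(\gamma)=\sum_{i=1}^n\hat\ell_i(\gamma),\qquad \hat\ell_i(\gamma)=\Lambda_i\,\ell(Y_i,\cdot,\gamma).$$

Return to Step (1) until the criterion in Equation 6 is met.

The idea behind Equation 2 is that, at $z=\theta$, the conditional mean of $X_j-p_j(t_k)$ cancels the denominator, whichever item was chosen. Thus $f_{k+1}(\theta)$ is unbiased for the error $f_k(\theta)-f_k(t_k)$ left by round $k$. The estimate $\Lambda f$ is a finite linear combination of values of $f$ at $t_0,\dots,t_R$, with derivatives where these points coincide. Its coefficients are computed once for each examinee.

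## Asymptotic Properties of the Corrected Estimates

**Estimation of Item Parameters Under Adaptive Designs**

Let $s(y,\theta)=\nabla\ell(y,\theta,\gamma_0)$, and let $I(\theta)=E_\theta[ss']$ be the information matrix at a known level $\theta$. Put $\psi_i=\nabla\hat\ell_i(\gamma_0)$ and

$$\mathcal I_n=\sum_{i=1}^nI(\theta_i),\qquad \Sigma_n=\sum_{i=1}^nE[\psi_i\psi_i'\mid\mathcal F_{i-1}].$$

These matrices are estimated by

$$\hat J_n=-\nabla^2\hat L_n(\hat\gamma_n),\qquad \hat\Sigma_n=\sum_{i=1}^n\nabla\hat\ell_i(\hat\gamma_n)\nabla\hat\ell_i(\hat\gamma_n)'.$$

Let $\lambda_n$ be the minimum eigenvalue of $\sum_{i\le n}v_iv_i'$, where $v_i=(1,\theta_i,\theta_i^2)'$. Let $S_n=3+\sum_{i\le n}H_i^{-1}$. We use the following design conditions.

(C1) $\lambda_n/(\log n+S_n^{1/2}\log S_n)\to\infty$ almost surely.

(C2) $\liminf\lambda_n/n>0$ almost surely, and $\Sigma_n/n-B_n\to_p0$ for some nonrandom matrices $B_n$.

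(C3) Almost surely, the empirical distribution of $\theta_1,\dots,\theta_n$ converges weakly to a nonrandom $G$ with at least three support points, and $\Sigma_n/n$ converges to a nonrandom $\Sigma$.

(C4) $\sum_nP(\lambda_n<\delta n)<\infty$ for some $\delta>0$.

Condition (C3) implies (C2), which implies (C1). Example 1 verifies all four for a two-stage design.

**Theorem 1.** *Assume (M), and let $H_i\ge H_0$ be any sequence, for instance a constant one.*

*(i) Under (C1), $\hat\gamma_n\to\gamma_0$ almost surely. More precisely,*

$$|\hat\gamma_n-\gamma_0|=O\left\{\Big(\frac{\log n}{\lambda_n}\Big)^{1/2}+\frac{S_n^{1/2}\log S_n}{\lambda_n}\right\}\quad\text{almost surely.}\tag{4}$$

*(ii) Under (C2), if $\gamma_0$ is interior to $\Gamma$, then $\hat\gamma_n-\gamma_0=O_p(n^{-1/2})$ and*

$$\hat\Sigma_n^{-1/2}\hat J_n(\hat\gamma_n-\gamma_0)\to_LN(0,I_3).\tag{5}$$

For constant $H_i$, Condition (C1) only asks that $\lambda_n$ outgrow $\sqrt n\log n$. If the tests lengthen so that $H_i\ge i$, it becomes $\lambda_n/\log n\to\infty$, which has the form of the condition of Lai and Wei (1982). The coordinate $\theta_i^2$ of $v_i$ does not appear in Chang (2012). Example 2 shows that it cannot be omitted.

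**Estimation Accuracy and Stopping Rule**

Let $C_\alpha^2$ be the upper $\alpha$ quantile of $\chi^2(3)$. When $\hat J_n$ and $\hat\Sigma_n$ are positive definite, put $\hat V_n=\hat J_n^{-1}\hat\Sigma_n\hat J_n^{-1}$ and

$$\mathcal R_n=\{\gamma:(\hat\gamma_n-\gamma)'\hat V_n^{-1}(\hat\gamma_n-\gamma)\le C_\alpha^2\}.$$

Given an initial sample size $n_0$, we stop once the longest axis of this ellipsoid is at most $2d$:

$$T_d=\inf\{n\ge n_0:\ \hat J_n>0,\ \hat\Sigma_n>0,\ C_\alpha^2\lambda_{\max}(\hat V_n)\le d^2\}.\tag{6}$$

Under (C3), put $\mathcal I=\int I(\theta)\,dG(\theta)$, $V=\mathcal I^{-1}\Sigma\mathcal I^{-1}$, and

$$n_d=C_\alpha^2\lambda_{\max}(V)/d^2,\qquad n_{opt}(d)=C_\alpha^2\lambda_{\max}(\mathcal I^{-1})/d^2.$$

The second number is the benchmark of Chang (2012): the sample size needed under the same design if the levels were observed without error.

**Theorem 2.** *Assume (M) and (C3), with $\gamma_0$ interior to $\Gamma$. Then $T_d<\infty$ almost surely for every $d>0$, and the following hold as $d\to0$.*

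*(i) $T_d/n_d\to1$ and $\hat\gamma_{T_d}\to\gamma_0$ almost surely, and $P(\gamma_0\in\mathcal R_{T_d})\to1-\alpha$.*

*(ii) Under (C4), $ET_d/n_d\to1$. If also $H_i=H$, the expected total number of items administered in Step (3) is $O(d^{-2})$.*

*(iii) If $H_i=H$, then $1\le n_d/n_{opt}(d)\le1+C\|\mathcal I^{-1}\|/H$, with $C$ independent of $H$. If $H_i\to\infty$, however slowly, then $V=\mathcal I^{-1}$ and $n_d=n_{opt}(d)$.*

Thus valid sequential inference needs no growth of the test, and the error-free benchmark is reached under arbitrarily slow growth.

The added burden on examinees can be made smaller still. Fix $H$ and $0<\beta<1$, and carry out Steps (2) and (3) only with probability $\beta$. Use $f(\tilde\theta)+\beta^{-1}\{\Lambda f-f(\tilde\theta)\}$ when they are carried out, and $f(\tilde\theta)$ otherwise. Lemma 1(i) remains true with constants depending on $\beta$, and it is the only property of the measurements used for Theorems 1 and 2. So any positive expected number of extra items suffices, at the price of a larger $V$.

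**The Loss Due to Measurement Errors**

Define

$$Q=\int E_\theta[\dot s(Y,\theta)\dot s(Y,\theta)']\,dG(\theta).$$

With $P=P_{\gamma_0}(\theta)$, we have $E_\theta[\dot s\dot s']\ge E_\theta[\dot s]E_\theta[\dot s]'=\dot P^2I(\theta)/\{P(1-P)\}$. Hence $Q$ is positive definite along with $\mathcal I$.

**Theorem 3.** *Let $\gamma_0$ be interior to $\Gamma$.*

*(i) In the dichotomous case, assume (C3) and $H_i=H$. The test in Step (3) has Fisher information at most $H+CH^{3/4}$ at every level. For fixed $G$, as $H\to\infty$,*

$$V=\mathcal I^{-1}+H^{-1}\mathcal I^{-1}Q\mathcal I^{-1}+O(H^{-5/4}).\tag{7}$$

*(ii) Let examinees be drawn independently from a known $G$ with a positive, continuously differentiable density $g$ on $\Theta$. For each examinee, suppose we observe $Y$ and a countably valued test record $Z$. Suppose the probabilities $\mathcal L(z\mid y,\theta)$ of the record are known, free of $\gamma$, and continuously differentiable in $\theta$, with $\sum_z\dot{\mathcal L}^2/\mathcal L\le H$ for all $y$ and $\theta$. Then the information matrix $\mathcal I_Z$ of $(Y,Z)$ for $\gamma$ satisfies*

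$$\mathcal I_Z\le\mathcal I-H^{-1}(Q-\epsilon_HI_3),$$

*where $\epsilon_H\to0$ as $H\to\infty$ and $\epsilon_H$ does not depend on the test. Whenever $\mathcal I_Z$ is nonsingular,*

$$\mathcal I_Z^{-1}\ge\mathcal I^{-1}+H^{-1}\mathcal I^{-1}(Q-\epsilon_HI_3)\mathcal I^{-1}.\tag{8}$$

The matrix $\mathcal I_Z^{-1}$ is the efficiency bound for regular estimates, including marginal maximum likelihood with the correct trait distribution. Equations 7 and 8 agree up to $o(1/H)$. To this order, nothing is gained by knowing $G$, by using another regular estimate, or by using another test with the same information. This comparison concerns the items of Step (3); any screening items used for selection are not counted. Part (ii) also shows that tests of bounded information cannot attain $\mathcal I^{-1}$.

## Examples

**Example 1 (a two-stage design).** Let candidates arrive independently from an unknown population with at least three support points. Suppose the screening and continuation tests follow fixed rules that use only the candidate's own record. While the $i$-th examinee is being sought, accept a candidate with probability $\pi(\tilde\theta,\hat\gamma_{i-1})$, using any starting value when $i=1$. Here $\pi$ is continuous in its second argument and $\pi\ge\pi_0>0$. Taking $\pi$ large at low levels and near the two estimated D-optimal points gives a randomized version of the design of Chang (2012).

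*If $H_i$ is constant or tends to infinity, then (C1)–(C4) hold.* This is proved in the appendix. For this design, Theorems 1 and 2 therefore need no assumption on the realized design sequence.

**Example 2 (two levels are not enough).** Let $\theta_i$ alternate between two values, observed without error. The hypotheses stated for consistency in Theorem 1 of Chang (2012) hold, since his eigenvalue condition involves only $(1,\theta_i)'$. But the law of the data depends on $\gamma$ through two probabilities, and a continuous map from an open subset of $\mathbb R^3$ to $\mathbb R^2$ is not injective. No estimate is then consistent at every $\gamma$. His condition for normality also needs amending, because it normalizes the matrix built from $(1,\theta_i,1)'$, which is always singular. This is why our design conditions differ from his.

**Example 3 (a bounded length is not enough).** This is an identification failure of the kind studied by Chamberlain (2010). Suppose each examinee answers at most $K$ operational items, all with curve $p(\theta)=e^\theta/(1+e^\theta)$, and the true discrimination $a_0$ is not an integer. For a population density $g$, the law of the data is determined by the integrals $\int\phi^\gamma_{k,y}\,g$, where

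$$\phi^\gamma_{k,y}=p^k(1-p)^{K-k}P_\gamma^y(1-P_\gamma)^{1-y},\qquad0\le k\le K,\quad y=0,1.$$

After multiplication by $(1+e^\theta)^K/(1-P_{\gamma_0})$, the $2K+2$ functions $\phi^{\gamma_0}_{k,y}$ span the same space as the distinct exponentials $e^{k\theta}$ and $e^{(k+a_0)\theta}$. So they are linearly independent.

Let $g_0$ be uniform, and seek $g=g_0+\sum\beta_{k,y}\phi^{\gamma_0}_{k,y}$ such that $\int\phi^\gamma_{k,y}g=\int\phi^{\gamma_0}_{k,y}g_0$ for all $k,y$. At $\gamma=\gamma_0$ this linear system has a nonsingular Gram matrix and the solution zero. For $\gamma$ near $\gamma_0$ it therefore has a small solution, and $g>0$. Also $\int g=1$, because $\sum_{k,y}\binom Kk\phi^\gamma_{k,y}=1$. Hence $\gamma_0$ is not identified. In Theorems 1 and 2, a bounded expected length cannot in general be strengthened to a bounded length.

**Discussion**

Sequential calibration of a 3PL item does not require increasingly accurate estimates of the latent trait levels. It is enough that the test is occasionally extended. The remaining effect of measurement error is on the variance, and Theorem 3 gives its smallest possible leading term.

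The results have limits. Operational curves are treated as known, and normality is proved only when the design information grows linearly. We have not evaluated $H_0$ numerically or studied finite samples by simulation. A real item bank is finite, so $R$ must be capped at some $k$. The proof of Lemma 1 shows that the resulting bias in $\Lambda f$ is at most $C4^{-k}\|f\|$.

## Appendix A: Proofs

The letter $C$ denotes positive constants depending only on $\Theta,\Gamma,\gamma_0,A,\rho,q$, and $\|\cdot\|_u$ is the $L^u$ norm of a random element. For martingale differences $d_j$ in a Hilbert space and $u\ge2$, the square function inequality (Burkholder, 1988) and Minkowski's inequality give

$$\Big\|\sum_jd_j\Big\|_u^2\le C_u\sum_j\|d_j\|_u^2.\tag{A1}$$

Let $U=\{z:\operatorname{dist}(z,\Theta)<r\}$, which is convex. Fix $r\le\rho/2$ so small that, on $\bar U$:

- every curve allowed by (M) has $\operatorname{Re}\dot p\ge1/(2A)$;
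- for every $\gamma\in\Gamma$, both $P_\gamma$ and $1-P_\gamma$ are holomorphic with positive real part.

The first is possible by Cauchy's bound for $\ddot p$, and the second by compactness.

Let $\mathcal A$ consist of the functions holomorphic near $\bar U$ and real on $\Theta$, with the inner product norm $\|f\|^2=\int_{\partial U}|f|^2|dz|$. Cauchy's formula gives

$$\sup_\Theta(|f|+|\dot f|+|\ddot f|)\le C\|f\|.\tag{A2}$$

For $t\in\Theta$, integration along a segment gives $|p(z)-p(t)|\ge|z-t|/(2A)$ on $\bar U$. Since $|z-t|\ge r$ on $\partial U$, it follows that

$$D_{p,t}f=\frac{f-f(t)}{p-p(t)}\in\mathcal A,\qquad\|D_{p,t}f\|\le C\|f\|.\tag{A3}$$

**Lemma 1.** *There is $H_0$, depending only on $\Theta,\Gamma,A,\rho,q$, such that the following hold for $H\ge H_0$ and $f,\tilde f\in\mathcal A$, conditionally on $\mathcal F_{i,0}$.*

*(i) $E\Lambda f=f(\theta)$ and $\|\Lambda f-f(\theta)\|_q\le CH^{-1/2}\|f\|$. The expected number of items in Step (3) is at most $CH$.*

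*(ii) In the dichotomous case, the test information is at most $H+CH^{3/4}$, and*

$$\Big|\operatorname{Cov}(\Lambda f,\Lambda\tilde f)-H^{-1}\dot f(\theta)\dot{\tilde f}(\theta)\Big|\le CH^{-5/4}\|f\|\,\|\tilde f\|.$$

*Proof.* Take $H_0\ge16$, so that $h_k\ge m$ for all $k$. Define $t_k$ and $f_k$ for every $k$ from the potential sequence of scores. They are independent of $R$.

The weights $\nu_j$ lie between two positive constants. Hence part (b) of round $k$ has at most $Ch_k$ items. The $\omega_j$ are predictable and at most $C/h_k$; we set them to zero after the block ends. The test has at most $C(H+mR)$ items, and $ER=2$, which gives the bound on its expected length.

In part (a), the definition of $t_k$ implies

$$\frac mA|t_k-\theta|\le\Big|\sum_j\{p_j(t_k)-p_j(\theta)\}\Big|\le2\Big|\sum_j\xi_j\Big|.$$

By (A1), conditionally on all earlier rounds,

$$\|t_k-\theta\|_q\le Cm^{-1/2}.\tag{A4}$$

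Write $D_j=D_{p_j,t_k}$ and split Equation 2 as

$$f_{k+1}=\sum_j\omega_j\xi_jD_jf_k+\sum_j\omega_j\{p_j(\theta)-p_j(t_k)\}D_jf_k.$$

Condition on the earlier rounds, which fixes $f_k$. The first sum is a martingale in $\mathcal A$, and by (A1) and (A3) its $L^q$ norm is at most $Ch_k^{-1/2}\|f_k\|$. The second sum has norm at most $C|t_k-\theta|\,\|f_k\|$. By (A4) and induction,

$$\|f_k\|_q\le\kappa^k\|f\|,\qquad\kappa=Cm^{-1/2}.\tag{A5}$$

None of these constants involves $\gamma_0$. Choose $H_0$ so that $\kappa\le1/4$.

Evaluating the same decomposition at $z=\theta$ gives

$$f_{k+1}(\theta)=f_k(\theta)-f_k(t_k)+\sum_j\omega_j\xi_j(D_jf_k)(\theta).\tag{A6}$$

Thus $Ef_k(t_k)=Ef_k(\theta)-Ef_{k+1}(\theta)$. Since $P(R\ge k)=2^{1-k}$ for $k\ge1$,

$$E\Lambda f=\sum_{k\ge0}Ef_k(t_k)=f(\theta).$$

Absolute convergence, and the limit $Ef_k(\theta)\to0$, follow from (A2) and (A5).

By (A6) with $k=0$,

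$$\Lambda f-f(\theta)=\sum_j\omega_j\xi_j(D_jf)(\theta)+\{f_1(t_1)-f_1(\theta)\}+\sum_{k=2}^R2^{k-1}f_k(t_k),$$

where the first sum is over part (b) of round 0. By (A2), (A4) and (A5), the last two terms have $L^q$ norm at most $Cm^{-1}\|f\|$.

Write $f[t,\theta]=\{f(\theta)-f(t)\}/(\theta-t)$, extended by continuity. The first term equals $f[t_0,\theta]\,\zeta$, where

$$\zeta=\sum_j\omega_j\xi_j/p_j[t_0,\theta].$$

Conditionally on part (a) of round 0, $\|\zeta\|_q\le CH^{-1/2}$ by (A1). Also $|f[t_0,\theta]-\dot f(\theta)|\le C|t_0-\theta|\,\|f\|$. Therefore

$$\|\Lambda f-f(\theta)-\dot f(\theta)\zeta\|_q\le CH^{-3/4}\|f\|,\tag{A7}$$

which completes (i).

In the dichotomous case, uniformly in $j$,

$$\frac{p_j(\theta)\{1-p_j(\theta)\}}{p_j[t_0,\theta]^2}=\nu_j^{-1}\{1+O(|t_0-\theta|)\}.$$

Since $\omega_j=\nu_j/H$ except for the last item, $\sum_j\omega_j^2/\nu_j=H^{-1}+O(H^{-2})$. Orthogonality of martingale differences and (A4) give $E\zeta^2=H^{-1}\{1+O(m^{-1/2})\}$. The covariance formula follows from (A7) and the Cauchy–Schwarz inequality.

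Finally, the score for $\theta$ is a stopped martingale, so the test information is the expected sum of the item informations at $\theta$. Part (b) of round 0 contributes at most $(H+C)(1+CE|t_0-\theta|)$. The other items contribute at most $CmER$. The total is at most $H+CH^{3/4}$. ∎

**Lemma 2.** *For all $\gamma\in\Gamma$ and all $\theta_1,\dots,\theta_n\in\Theta$,*

$$\mathcal D_n(\gamma):=\sum_{i=1}^n\{P_\gamma(\theta_i)-P_{\gamma_0}(\theta_i)\}^2\ge C^{-1}\lambda_n|\gamma-\gamma_0|^2.$$

*If $\gamma_0$ is interior, then also $\mathcal I_n\ge C^{-1}\lambda_nI_3$.*

*Proof.* Put

$$\eta_\gamma(\theta)=\frac1{1-P_\gamma(\theta)}=u_1+u_2e^{a\theta},\qquad u_1=\frac1{1-c},\quad u_2=\frac{e^{-ab}}{1-c}.$$

The map $\gamma\mapsto(a,u_1,u_2)$ is injective with nonsingular derivative. On $\Theta$, $|\eta_\gamma-\eta_{\gamma_0}|\le C|P_\gamma-P_{\gamma_0}|$.

We claim that there is $\epsilon>0$ such that every $\gamma\ne\gamma_0$ admits a monic real polynomial $\varphi$, of degree at most two, with

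$$|\eta_\gamma-\eta_{\gamma_0}|\ge\epsilon|\gamma-\gamma_0|\,|\varphi|\quad\text{on }\Theta.$$

This gives the first assertion, because $\sum_i\varphi(\theta_i)^2\ge\lambda_n$.

If the claim fails, choose $\gamma_k$ violating it for $\epsilon=1/k$. Along a subsequence, $F_k=(\eta_{\gamma_k}-\eta_{\gamma_0})/|\gamma_k-\gamma_0|$ converges locally uniformly on $\mathbb C$. The limit $F$ is either a positive multiple of $\eta_\gamma-\eta_{\gamma_0}$ with $\gamma\ne\gamma_0$, or $\beta_0+(\beta_1+\beta_2z)e^{a_0z}$ with $(\beta_0,\beta_1,\beta_2)\ne0$. In both cases, either $F$ is a nonzero constant or $\dot F$ has at most one real zero, counted with multiplicity. By Rolle's theorem, $F$ has at most two real zeros, counted with multiplicity.

Choose a bounded convex complex neighborhood $O$ of $\Theta$ whose closure contains no zeros of $F$ outside $\Theta$. For large $k$, $|F_k|$ is bounded below on $\partial O$, uniformly in $k$. By Rouché's theorem, $F_k$ has at most two zeros $z_j$ in $O$. The minimum modulus principle then bounds $|F_k(z)/\prod_j(z-z_j)|$ below on $O$, uniformly in $k$. For real $\theta$ we have $|\theta-z_j|\ge|\theta-\operatorname{Re}z_j|$. So $\varphi(\theta)=\prod_j(\theta-\operatorname{Re}z_j)$ contradicts the choice of $\gamma_k$.

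For the second assertion, let $\gamma\to\gamma_0$ along rays and use $I(\theta)\ge4\nabla P_{\gamma_0}\nabla P_{\gamma_0}'$. ∎

**Proof of Theorem 1(i).** Let $L_n(\gamma)=\sum_{i\le n}\ell(Y_i,\theta_i,\gamma)$ be the error-free log-likelihood. Put

$$w_i(\gamma)=\hat\ell_i(\gamma)-\ell(Y_i,\theta_i,\gamma),\qquad W_n=\sum_{i\le n}w_i=\hat L_n-L_n.$$

Let $\mathbb H$ be the Sobolev space of functions on $\Gamma$ with square integrable derivatives up to order four. It is a Hilbert space and embeds continuously in $C^2(\Gamma)$.

The functional $\Lambda_i$ commutes with differentiation in $\gamma$. The derivatives of $\ell(y,\cdot,\gamma)$ in $\gamma$, up to order four, are bounded in $\mathcal A$. Applying Lemma 1(i) to each derivative, and then Minkowski's integral inequality, gives

$$E[w_i\mid\mathcal F_{i,0}]=0,\qquad E[\|w_i\|_{\mathbb H}^q\mid\mathcal F_{i,0}]\le CH_i^{-q/2}.\tag{A8}$$

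We have $\sum_iH_i^{-1}/(S_i\log^2S_i)\le\int_3^\infty dx/(x\log^2x)<\infty$. Hence the $\mathbb H$-valued martingale $\sum_iw_i/(S_i^{1/2}\log S_i)$ is bounded in $L^2$, and by Doob's inequality it is almost surely bounded. Summation by parts yields

$$\|W_n\|_{\mathbb H}=O(S_n^{1/2}\log S_n)\quad\text{almost surely.}\tag{A9}$$

For probabilities $p$ and $p_0$,

$$\sqrt{pp_0}+\sqrt{(1-p)(1-p_0)}\le1-(p-p_0)^2/4.$$

So for fixed $\gamma$, the process $\exp[\{L_n(\gamma)-L_n(\gamma_0)\}/2+\mathcal D_n(\gamma)/4]$ is a supermartingale starting at one. At time $n$ it exceeds $n^5$ with probability at most $n^{-5}$. Apply this on a grid of mesh $1/n$ with $O(n^3)$ points. Both $L_n$ and $\mathcal D_n$ are $Cn$-Lipschitz. Thus, for $n\ge2$, outside an event of probability at most $Cn^{-2}$,

$$L_n(\gamma)-L_n(\gamma_0)\le-\tfrac12\mathcal D_n(\gamma)+C\log n\quad\text{for all }\gamma\in\Gamma.\tag{A10}$$

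Put $\Delta_n=\hat\gamma_n-\gamma_0$. When (A10) holds, Lemma 2 and $\hat L_n(\hat\gamma_n)\ge\hat L_n(\gamma_0)$ give

$$\lambda_n|\Delta_n|^2\le C\log n+C\|W_n\|_{\mathbb H}|\Delta_n|.\tag{A11}$$

Equation 4 follows from (A9), (A11) and the Borel–Cantelli lemma. ∎

**Proof of Theorem 1(ii).** We have $\psi_i=s(Y_i,\theta_i)+\nabla w_i(\gamma_0)$. By (A8), the two terms are conditionally orthogonal, and the $\psi_i$ are martingale differences with bounded conditional $q$-th moments. Hence

$$C^{-1}\lambda_nI_3\le\mathcal I_n\le\Sigma_n\le\mathcal I_n+C\sum_{i\le n}H_i^{-1}I_3\le CnI_3.\tag{A12}$$

Put $K_i=\|\hat\ell_i\|_{C^2(\Gamma)}^2$, so that $E[K_i^{q/2}\mid\mathcal F_{i-1}]\le C$. For $0<\epsilon<1$, let $\Omega_n(\epsilon)$ be the event on which (A10) holds, $\sum_{i\le n}K_i\le Cn$, and each of the martingales

$$W_n,\qquad\nabla^2L_n(\gamma_0)+\mathcal I_n,\qquad\sum_{i\le n}\psi_i\psi_i'-\Sigma_n$$

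has norm at most $\epsilon n$. Apply (A1) with $u=q/2$ and Markov's inequality to these martingales and to $\sum_i\{K_i-E[K_i\mid\mathcal F_{i-1}]\}$. For a suitable $C$, the complement of $\Omega_n(\epsilon)$ has probability $O(n^{-2}+n^{-q/4})$. Since $q>4$,

$$\sum_nP\{\Omega_n(\epsilon)^c\}<\infty.\tag{A13}$$

Fix $\delta>0$ and work on $\Omega_n(\epsilon)\cap\{\lambda_n\ge\delta n\}$. For $n$ beyond a nonrandom bound, (A11) gives $|\Delta_n|\le C_\delta\epsilon$. The Hessian of $L_n$ is $Cn$-Lipschitz, and $\|\hat\Sigma_n-\sum_i\psi_i\psi_i'\|\le C|\Delta_n|\sum_iK_i$. Consequently

$$\sup_{0\le u\le1}\|\nabla^2\hat L_n(\gamma_0+u\Delta_n)+\mathcal I_n\|+\|\hat\Sigma_n-\Sigma_n\|\le C_\delta\epsilon n.\tag{A14}$$

By (A13), applied with rational $\epsilon$ and $\delta$, the left side is $o(n)$ almost surely under (C2).

Eventually $\hat\gamma_n$ is interior, so $\nabla\hat L_n(\hat\gamma_n)=0$. Put $U_n=\sum_{i\le n}\psi_i$. Then $U_n=\bar J_n\Delta_n$, where $\bar J_n=-\int_0^1\nabla^2\hat L_n(\gamma_0+u\Delta_n)\,du$. By (A12) and (A14), $\bar J_n^{-1}=O(1/n)$ and $\hat J_n\bar J_n^{-1}\to I_3$ almost surely. Hence $\Delta_n=O_p(n^{-1/2})$ and

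$$\hat\Sigma_n^{-1/2}\hat J_n\Delta_n=\{(\Sigma_n/n)^{-1/2}+o(1)\}\,U_n/\sqrt n\quad\text{almost surely.}\tag{A15}$$

Every subsequence has a further subsequence along which $B_n$ converges to some $B$, and $B$ is positive definite by (A12) and (C2). Along it, the conditional covariance of $U_n/\sqrt n$ tends to $B$ in probability, and the bounded $q$-th moments imply the conditional Lindeberg condition. These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied to each linear combination. So $U_n/\sqrt n\to_LN(0,B)$ along the subsequence, and Equation 5 follows. ∎

**Proof of Theorem 2.** By (C3), (A12) and (A14), $\mathcal I$ and $\Sigma$ are positive definite and $n\hat V_n\to V$ almost surely. Thus $T_d<\infty$. For each fixed $n$ the criterion in Equation 6 fails for small $d$, so $T_d\to\infty$. The criterion holds at $T_d$ and fails at $T_d-1$, which gives $T_d/n_d\to1$, as in Chow and Robbins (1965). Consistency at $T_d$ follows from Theorem 1.

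Put $k=\lfloor n_d\rfloor$. For $0<\epsilon<1$ and $x>0$, Doob's inequality gives

$$P\Big(\max_{|n-k|\le\epsilon k}|U_n-U_k|>x\sqrt k\Big)\le C\epsilon/x^2.$$

Hence $U_{T_d}/\sqrt{T_d}\to_LN(0,\Sigma)$. By (A15), $\Delta_{T_d}'\hat V_{T_d}^{-1}\Delta_{T_d}\to_L\chi^2(3)$. This proves (i).

For (ii), take $\delta$ from (C4) and fix a sufficiently small $\epsilon$. By (A12) and (A14), there is a constant $M$ with the following property. For all large $n$, on $\Omega_n(\epsilon)\cap\{\lambda_n\ge\delta n\}$, the matrices $\hat J_n$ and $\hat\Sigma_n$ are positive definite and $n\lambda_{\max}(\hat V_n)\le M$. Put $k_d=\lceil MC_\alpha^2/d^2\rceil$. For small $d$,

$$E(T_d-k_d)^+=\sum_{n\ge k_d}P(T_d>n)\le\sum_{n\ge k_d}\big[P\{\Omega_n(\epsilon)^c\}+P(\lambda_n<\delta n)\big]\to0.$$

The ratio $\min(T_d,k_d)/n_d$ is bounded, so $T_d/n_d$ is uniformly integrable as $d\to0$. Therefore $ET_d/n_d\to1$. When $H_i=H$, Lemma 1(i) and $\{T_d\ge i\}\in\mathcal F_{i-1}$ bound the expected number of items by $CH\,ET_d$.

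For (iii), (A12) gives $\mathcal I^{-1}\le V\le\mathcal I^{-1}+CH^{-1}\mathcal I^{-2}$ when $H_i=H$. It gives $\Sigma=\mathcal I$ when $H_i\to\infty$. ∎

**Proof of Theorem 3.** Apply Lemma 1(ii) to the coordinates of $s(Y_i,\cdot)$ and average over $Y_i$. Uniformly in $i$,

$$E[\psi_i\psi_i'\mid\mathcal F_{i-1}]=I(\theta_i)+H^{-1}E_{\theta_i}[\dot s\dot s']+O(H^{-5/4}).$$

By (C3), $\Sigma=\mathcal I+H^{-1}Q+O(H^{-5/4})$. With the information bound in Lemma 1(ii), this proves (i).

For (ii) we use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Fix a unit vector $e$. Put $\phi=e's(Y,\theta)$ and $\bar\phi=E[\phi\mid Y,Z]$. Differentiation under the integral shows that $\bar\phi$ is the score of $(Y,Z)$ in direction $e$. Hence

$$e'(\mathcal I-\mathcal I_Z)e=E(\phi-\bar\phi)^2.$$

Let $\mu(y,\theta)=g(\theta)P(Y=y\mid\theta)$. Let $0\le\chi\le1$ be a nonzero smooth function with compact support in the interior of $\Theta$. Put

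$$x=E[\chi\dot\phi^2],\qquad\tau=\frac{\partial_\theta(\chi\dot\phi\mu\mathcal L)}{\mu\mathcal L}=\frac{\partial_\theta(\chi\dot\phi\mu)}{\mu}+\chi\dot\phi\,\frac{\dot{\mathcal L}}{\mathcal L}.$$

Then $\|\tau\|_2\le C_\chi+\sqrt{Hx}$, where $C_\chi>0$ depends on neither $e$ nor the test.

At interior zeros of $\mathcal L$ its derivative also vanishes. Integrating by parts in $\theta$ for each $(y,z)$ therefore gives $E[(\bar\phi-\phi)\tau]=x$. Summation over $z$ is justified because $\phi$ is bounded and $\tau$ is integrable. By the Cauchy–Schwarz inequality,

$$E(\phi-\bar\phi)^2\ge\frac{x^2}{(C_\chi+\sqrt{Hx})^2}\ge\frac xH-\frac{2C_\chi\sqrt x}{H^{3/2}}.$$

Moreover, $e'Qe-C\int(1-\chi)\,dG\le x\le C$. The bound on $\mathcal I_Z$ thus holds with

$$\epsilon_H=C\inf_\chi\Big\{\int(1-\chi)\,dG+C_\chi H^{-1/2}\Big\},$$

which tends to zero. Equation 8 follows from the matrix inequality $\mathcal I_Z^{-1}\ge2\mathcal I^{-1}-\mathcal I^{-1}\mathcal I_Z\mathcal I^{-1}$. ∎

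**Proof for Example 1.** First let $H_i=H$. Let $O_i$ be the complete record of the $i$-th accepted examinee, including $\theta_i$. Let $\mu$ be the law of such a record when every candidate is accepted. Given the history before the search for examinee $i$, the record $O_i$ has law $\mu_{\hat\gamma_{i-1}}$, where

$$\frac{d\mu_\gamma}{d\mu}=\frac{\pi(\tilde\theta,\gamma)}{\int\pi(\tilde\theta,\gamma)\,d\mu}\in[\pi_0,1/\pi_0].$$

The conditional mean of $v_iv_i'$ is therefore at least $\pi_0\int vv'\,d\mu$. This matrix is positive definite because the population has three support points. Azuma's inequality, applied to each entry, shows that $P(\lambda_n<\delta n)$ decays exponentially for some $\delta>0$. This gives (C4) and (C1), and so $\hat\gamma_n\to\gamma_0$ by Theorem 1(i).

For any $F\in L^2(\mu)$, the strong law for martingale differences with bounded variances gives

$$n^{-1}\sum_{i\le n}\Big\{F(O_i)-\int F\,d\mu_{\hat\gamma_{i-1}}\Big\}\to0\quad\text{almost surely.}$$

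By dominated convergence, $\int F\,d\mu_{\hat\gamma_{i-1}}\to\int F\,d\mu_{\gamma_0}$. Taking powers of $\theta$ for $F$ proves the first half of (C3), with $G$ the law of $\theta$ under $\mu_{\gamma_0}$. Taking the entries of $\psi\psi'$ proves the second half, since $\sum_i\psi_i\psi_i'-\Sigma_n=o(n)$ almost surely by the same strong law.

If $H_i\to\infty$, the argument for functions of $\theta$ is unchanged, and $\Sigma_n-\mathcal I_n=o(n)$ by (A8). ∎
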